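\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\Sch}{{\bf S}}
\newcommand{\Scht}{{\bf T}}
\newcommand{\ra}{\rightarrow}
\newcommand{\pred}[1]{\mathit{#1}}
\newcommand{\chase}{\mathrm{chase}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\fin}[1]{\Rightarrow_{#1}}
\newcommand{\feq}[1]{\Leftrightarrow_{#1}}
\newcommand{\NP}{\textup{\textsc{NP}}}
\newcommand{\PSPACE}{\textup{\textsc{PSpace}}}
\newcommand{\EXPSPACE}{\textup{\textsc{ExpSpace}}}
\newcommand{\TWOEXP}{\textup{\textsc{2ExpTime}}}

\begin{document}
\sloppy

\title{Equivalence Is Easier than Containment\\ for LAV Schema Mappings\\
  with Single-Head Target Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Two schema mappings are equivalent when they give the same certain answers
  to all conjunctive queries, that is, when each is contained in the other.
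  We ask whether deciding equivalence is as hard as deciding containment.  For
  LAV mappings whose target TGDs have a single head atom, a class that covers
  target inclusion dependencies, the answer is unconditionally negative:
  equivalence is \PSPACE-complete, whereas containment is \TWOEXP-hard.  The
  chase is not assumed to terminate.  For bounded arity, equivalence in this
  class is \NP-complete, and it takes polynomial time if the source-to-target
  TGDs are single-head as well.  Our test computes the local configurations of
  an infinite analogue of the core, by a recursion whose depth is the arity of
  the schema.  The \PSPACE{} bound needs the restriction on target heads:
  without it, equivalence of LAV mappings is \EXPSPACE-hard.
\end{abstract}

\section{Introduction}

In data exchange~\cite{FKMP05}, a \emph{schema mapping} specifies how a target
database is populated from a source database.  It consists of source-to-target
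and target dependencies, usually tuple-generating dependencies (TGDs).  A user
who queries the target sees the mapping only through the certain answers that
it produces.  An optimiser may therefore replace it by any mapping with the
same certain answers.

For example, let the source list documents, and let the target record
consecutive versions of each document through the TGD
$\pred{doc}(x) \ra \exists y,z\,\pred{next}(x,y,z)$.  Let $M_1$ and $M_2$ add,
respectively, the target inclusion dependencies
\begin{align*}
  \sigma_1 &: \pred{next}(x,y,z) \ra \exists u\, \pred{next}(x,z,u),\\
  \sigma_2 &: \pred{next}(x,y,z) \ra \exists u\, \pred{next}(x,u,y).
\end{align*}
Under $M_1$ the chase builds an infinite history with a first version, and
under $M_2$ one with a last version.  There is no homomorphism between the two
in either direction.  Yet a conjunctive query sees only finitely many
versions, and cannot tell the mappings apart.

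More precisely, $M$ is \emph{contained} in $M'$ if, on every source instance,
each certain answer to a conjunctive query under $M$ is also one under $M'$.
\emph{Equivalence} is containment in both directions.  Optimisation needs
equivalence, and containment is the usual way of testing it.  Is anything lost
by going this way?  For conjunctive queries nothing is lost, since
$q \subseteq q'$ iff $q \equiv q \wedge q'$.  Similarly, without target
dependencies, $M \subseteq M'$ iff $M \cup M' \equiv M'$.  With target
dependencies this reduction fails, because the TGDs of one mapping fire on the
atoms produced by the other.

Equivalence with respect to conjunctive queries was introduced by Fagin et
al.~\cite{FKNP08}, who proved it undecidable for full target TGDs; further
negative results are in~\cite{PSS13}.  Cal\`{\i} and Torlone~\cite{CaTo13}
considered LAV TGDs, which have one body atom.  They reduced containment to
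one-atom ``dummy'' source instances, and decided it when the chase of these
instances under the left-hand mapping is finite.  Infinite chases have been
compared in ontology languages, where queries are confined to a given
subschema.  In that setting equivalence is \textsc{ExpTime}-complete already
for OWL~2~QL, whose predicates are at most binary~\cite{KKL11,BKRWZ16}, and
conservativity is undecidable for LAV TGDs~\cite{JLM22}.  In data exchange,
queries range over the whole target schema, and our algorithm depends on this.
Closest to our technique, Carral et al.~\cite{CKMOR18} studied
\emph{incidental} TGDs, whose addition changes no certain answer.  They proved
incidentality undecidable in general, and characterised it by a possibly
infinite generalisation of the core.  Whether a \emph{finite} core exists
under guarded or linear TGDs is studied in~\cite{Hern12,LMTU19}.

In this paper we show that a great deal is lost.  Call a LAV mapping
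\emph{single-head} if each of its \emph{target} TGDs has one head atom; the
source-to-target heads are arbitrary.  These target TGDs are the rules of
Linear Datalog$^\pm$~\cite{CaGL09}, and include all inclusion dependencies.
With no assumption on the termination of the chase, we prove the following.
\begin{enumerate}
\item Equivalence of single-head mappings is \PSPACE-complete, and
  \NP-complete for bounded arity (Theorem~\ref{the:main}).  These are also the
  complexities of answering just one conjunctive query.  For bounded arity and
  single-head source-to-target TGDs, the problem is in polynomial time.
\item Containment of single-head mappings is \TWOEXP-hard
  (Theorem~\ref{the:cont}).  Since $\PSPACE \neq \TWOEXP$, it is strictly
  harder than equivalence.
\item If target TGDs may have several head atoms, equivalence of LAV mappings
  is \EXPSPACE-hard (Theorem~\ref{the:multi}).
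\end{enumerate}
The first item is the main result.  Its algorithm does not decide the two
containments separately.  It checks whether the target TGDs of each mapping
hold in a core-like model of the other.

Section~\ref{sec:prelim} fixes the notation.  The equivalence test is
developed in Section~\ref{sec:equiv}, and the last two lower bounds are proved
in Section~\ref{sec:lower}.  Section~\ref{sec:concl} lists some open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basics}

An \emph{instance} $I$ is a countable set of atoms, and $\val(I)$ is its set
of values.  Predicates have positive arity, and $w$ denotes the largest arity.
A \emph{LAV TGD} is a constant-free sentence
$r(\bar x) \ra \exists \bar y\,\psi(\bar x,\bar y)$, where $\psi$ is a
conjunction of atoms and $\bar x$ is universally quantified.  Variables may be
repeated.  The \emph{frontier} consists of the variables shared by body and
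head.  The TGD is \emph{single-head} if $\psi$ is one atom.

A homomorphism is \emph{over} a set $F$ of values if it is the identity on
$F$; it may move all other values.  We write $I \fin{F} J$ if every finite
subset of $I$ has a homomorphism over $F$ to $J$.  This relation is
transitive.  We write $I \feq{F} J$ if it holds in both directions.

We view the chase of $I$ under a set $\Sigma$ of LAV TGDs as a forest whose
roots are the atoms of $I$.  For every node and every TGD whose body matches
it, the node has as children the corresponding head atoms, with fresh nulls
for the existential variables.  The set $\chase_\Sigma(I)$ of all atoms in the
forest satisfies $\Sigma$.  We use the following standard property without
further mention: if $J \models \Sigma$ and $I \fin{F} J$, then
$\chase_\Sigma(I) \fin{F} J$.

For finite $I,J$ and single-head $\Sigma$, deciding
$J \fin{F} \chase_\Sigma(I)$ is conjunctive query answering.  It is in
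\PSPACE, and in \NP{} for bounded arity~\cite{JoKl84,GKK14,GMP15}.

\subsection{Schema mappings}

A \emph{LAV mapping} is a tuple $M=(\Sch,\Scht,\Sigma_{st},\Sigma_t)$, where
$\Sigma_{st}$ is a finite set of LAV TGDs from the source schema $\Sch$ to the
target schema $\Scht$, and $\Sigma_t$ is a finite set of LAV TGDs over
$\Scht$.  It is \emph{single-head} if all TGDs in $\Sigma_t$ are.

For a finite source instance $I$, let $M(I)$ be the set of target atoms in
$\chase_{\Sigma_{st}}(I)$.  The certain answers to a conjunctive query are the
tuples of constants that it returns on $\chase_{\Sigma_t}(M(I))$~\cite{FKMP05}.
For LAV TGDs this holds whether or not solutions are required to be
finite~\cite{BGO14}.  For mappings over the same schemas, $M \subseteq M'$ and
$M \equiv M'$ denote containment and equivalence as defined in the
introduction.

A \emph{dummy instance} is a source instance with one atom, taken up to
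renaming of constants.  The next lemma is the reduction of~\cite{CaTo13}, with
$\fin{F}$ in place of a homomorphism between the whole chases.  Our opening
example shows that infinite chases require this change, as is known
from~\cite{BKRWZ16,JLM22}.

\begin{lemma}\label{lem:dummy}
  For LAV mappings, $M \subseteq M'$ iff every dummy instance $D$ satisfies
  $\chase_{\Sigma_t}(M(D)) \fin{\val(D)} \chase_{\Sigma'_t}(M'(D))$.
\end{lemma}

\begin{proof}
  A finite subset of a chase can be read as a conjunctive query, with its
  constants as the answer tuple.  Hence containment amounts to the stated
  condition for all source instances.  The chase of a source instance is the
  union of the chases of its atoms, and these share no nulls.  So
  homomorphisms for the single atoms can be combined. \qed
\end{proof}

\section{Schema Mapping Equivalence}\label{sec:equiv}

Throughout this section $\Sigma$ is a finite set of single-head LAV TGDs, and
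$\chase$ stands for $\chase_\Sigma$.

\subsection{Definitions and preliminary results}

A \emph{pattern over} a set $Y$ of values is an atom in which all values of
$Y$ occur, and whose other terms are read as existentially quantified.  It
\emph{holds} in $I$ if it has a homomorphism over $Y$ to $I$; the image is a
\emph{match}.  For a pattern $p$ over $Y$ and $X \subseteq Y$, we write $p/X$
for the same atom read as a pattern over $X$.  A map $h$ on $Y$ turns $p$ into
a pattern $h(p)$ over $h(Y)$.

A \emph{base} is a pair $(F,\theta)$, where $F$ is a finite set of values and
$\theta$ is a finite set of patterns over subsets of $F$.  We regard $\theta$
as an instance in which no value outside $F$ occurs in two atoms.  It
\emph{entails} a pattern $p$ over a subset of $F$ if $p$ holds in
$\chase(\theta)$.  A single pattern is treated as a one-element set.

\begin{definition}
  A \emph{face} of an instance $I$ is a set of values that occur together in
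  some atom.  A pattern $q$ over a face $Y$ is a \emph{label} of $Y$ if the
  patterns over $Y$ that hold in $I$ are exactly those entailed by $q$.
\end{definition}

Two labels of a face entail each other, and we compare labels only up to
mutual entailment.  Two distinct values are \emph{adjacent} if they form a
face.  We write $I - F$ for the adjacency graph on the values outside $F$.
For a set $C$ of values, $\partial C$ is the set of values outside $C$ that
are adjacent to some element of $C$.  An atom \emph{meets} $C$ if one of its
values is in $C$.

Our first lemma provides a substitute for the core.  It is a simple form of
the construction of positively existentially closed models~\cite{BYP07}, which
also underlies the stable chase of~\cite{CKMOR18}.  A homomorphism $h$ from a
subset of $U$ to $N$ is \emph{exact on} a set $S$ of values if it is injective
on $S$ and, for every pattern $p$ over a subset of $S$, $p$ holds in $U$ iff
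$h(p)$ holds in $N$.

\begin{lemma}\label{lem:closed}
  For every finite instance $\theta$ and finite set $F$ there is a model $U$
  of $\Sigma$ with $U \feq{F} \chase(\theta)$ and the following properties.
  \begin{enumerate}
  \item[(a)] For every finite set $S$ of values of $U$ there is a finite
    $P \subseteq U$ such that every homomorphism over $F$ from $P$ to an
    instance $N \fin{F} U$ is exact on $S$.
  \item[(b)] If some $N \feq{F} U$ satisfies a single-head LAV TGD, then so
    does $U$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $A=\chase(\theta)=\{a_0,a_1,\dots\}$.  The \emph{profile} of a
  homomorphism $f:P \ra N$ consists of the pairs of values that $f$ identifies
  and of the patterns $p$ over subsets of $\val(P)$ such that $f(p)$ holds in
  $N$.  A finite $P$ has finitely many profiles.

  Put $P_0=\theta$.  Given a finite $P_n \subseteq A$, choose $f_n:P_n \ra A$
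  over $F$ with an inclusion-maximal profile.  Let $P_{n+1} \subseteq A$
  consist of $f_n(P_n)$, of $a_0,\dots,a_n$, and of a match of $f_n(p)$ for
  every pattern $p$ in this profile.  Then:
  \begin{quote}
    $(\dagger)$ If $g:P_{n+1} \ra N$ is a homomorphism over $F$ and
    $N \fin{F} A$, then $g f_n$ has the same profile as $f_n$.
  \end{quote}
  Indeed, the profile of $g f_n$ includes that of $f_n$.  Mapping a large
  enough finite part of $N$ to $A$ gives a homomorphism $P_n \ra A$ whose
  profile includes both, and maximality applies.

  Let $U$ be the direct limit of $P_0 \ra P_1 \ra \cdots$, with limit maps
  $e_n:P_n \ra U$.  By $(\dagger)$, applied to the maps $P_{n+1} \ra P_m$, the
  maps $e_n$ and $f_n$ have the same profile.  Thus $U$ is the increasing
  union of the sets $e_n(P_n) \cong f_n(P_n) \subseteq A$, and $U \fin{F} A$.
  The atoms $a_i$ ensure $A \fin{F} U$.  An instantiated head of a TGD in
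  $\Sigma$ is a pattern, so the equality of profiles and $A \models \Sigma$
  give $U \models \Sigma$.

  For (a), choose $n$ so that $e_n(P_n)$ contains the values of $S$, put
  $P=e_{n+1}(P_{n+1})$, and apply $(\dagger)$.  For (b), let $S$ be the set of
  values of an atom that matches the body, and map $P$ to $N$.  The
  instantiated head holds in $N$, hence in $U$ by exactness. \qed
\end{proof}

We call such a $U$ a \emph{closed model}, and denote one by $U(F,\theta)$.
Its \emph{nulls} are the values outside $F$.  The set $P$ in (a) can always be
enlarged.

\begin{example}\label{ex:line}
  Let $\Sigma=\{\sigma_1\}$, $F=\{c\}$ and $\theta=\{\pred{next}(c,y,z)\}$.
  The closed model is a history that is infinite in both directions.  It
  satisfies $\sigma_2$, although no nonempty subinstance of the chase does.
\end{example}

So a closed model need not have the shape of a rooted forest.  It does,
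however, inherit from the chase an order of creation on its values.

\begin{lemma}\label{lem:order}
  Let $(F,\theta)$ be a base and $U=U(F,\theta)$.  There is a strict partial
  order $\prec$ on the values of $U$, in which the elements of $F$ are minimal
  and precede all nulls, with the following properties.  For a null $y$, let
  $B(y)$ consist of $y$ and its neighbours $u \prec y$, and let $U_y$ be the
  set of atoms containing a value $v \succeq y$.
  \begin{enumerate}
  \item[(O1)] Two nulls are comparable if they are adjacent or precede a
    common value.
  \item[(O2)] If $u \prec y \prec v$ and $u$ is adjacent to $v$, then $u$ is
    adjacent to $y$.
  \item[(O3)] For every null $y$ there is a pattern $g_y$ over $B(y)$ that
    holds in $U$ and satisfies $U_y \fin{B(y)} \chase(g_y)$.  In particular,
    $B(y)$ is a face.
  \end{enumerate}
\end{lemma}

\begin{proof}
  In the forest $A=\chase(\theta)$, the nodes containing a given null form a
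  subtree, whose top we call the birth node of the null.  The nodes containing
  a given element of $F$ are closed under ancestors.  Order the nulls of $A$
  by ancestry of their birth nodes, and from left to right within a node, and
  put $F$ first.  Then (O1) and (O2) hold in $A$, and all earlier neighbours
  of a null occur in its birth node.

  By Lemma~\ref{lem:closed} there are homomorphisms $h_n$ over $F$ from
  increasing finite subsets of $U$ to $A$, such that every atom is eventually
  in the domain and $h_n$ is eventually exact on every finite set.  Pass to a
  subsequence along which the truth value of $h_n(u) \prec h_n(v)$ is
  eventually constant for all $u,v$, and let it define $u \prec v$.  Exactness
  preserves and reflects equality and adjacency, so (O1) and (O2) transfer to
  $U$.

  Every finite subset of $B(y)$ is eventually mapped injectively into the
  birth node of $h_n(y)$.  Hence $|B(y)| \le w$, and this node defines a
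  pattern over $B(y)$.  Some pattern $g_y$ arises for infinitely many $n$, and
  it holds in $U$ by exactness.  For large such $n$, a given finite subset of
  $U_y$ is mapped by $h_n$ into the subtree rooted at the birth node, which is
  a copy of $\chase(g_y)$. \qed
\end{proof}

A \emph{branch} is a nonempty connected set $C$ of nulls such that every
element of $\partial C$ precedes every element of $C$.  The components of
$U-F$ are branches.  We record four consequences of Lemma~\ref{lem:order}.
\begin{enumerate}
\item[(R1)] A face $Y \not\subseteq F$ has a last element $y$, and
  $Y \subseteq B(y)$.  By (O3), $g_y/Y$ is a label of $Y$.  Hence, if $q$ is a
  label of $Y$ and $y \in X \subseteq Y$, then $q/X$ is a label of $X$.
\item[(R2)] A finite connected set of nulls has a least element, by (O1) and
  induction.  So finitely many elements of a connected set of nulls have a
  common lower bound in that set.
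\item[(R3)] Every branch $C$ has an element $c$ with
  $\partial C \subseteq B(c)$.  Indeed, by (R2) and (O2) this is true of every
  finite subset of $\partial C$, and $|B(c)| \le w$.
\item[(R4)] For a null $y$, each neighbour of a value $v \succeq y$ follows
  $y$ or lies in $B(y)$, by (O1) and (O2).  So the components of $U-B(y)$
  adjacent to $y$ are branches, and their elements follow $y$.
\end{enumerate}

\subsection{Exploring a closed model}

Whether $U$ satisfies a single-head LAV TGD depends only on the patterns that
hold over its faces, so our aim is to compute their labels.  We group the
faces by the elements of $F$ to which they are attached.

\begin{definition}
  A \emph{state} is a triple $s=(E,\eta,W)$, where $(E,\eta)$ is a base and
  $W \subseteq E$.  Its \emph{level} is $|W|$.  A face $Y$ is \emph{remote for}
  $(E,W)$ if $Y \supsetneq W$ and there is no $x \in E \setminus W$ such that
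  $Y \cup \{x\}$ is a face.  We denote by $\Rem(s)$ the set of labels of the
  faces of $U(E,\eta)$ that are remote for $(E,W)$, up to renaming of the
  values outside $W$.
\end{definition}

A remote face satisfies $Y \cap E=W$.  By Lemma~\ref{lem:closed}(a), $\Rem(s)$
does not depend on the choice of the closed model.  It is empty if the level
of $s$ is at least $w$.

Let $(F,\theta)$ be a base and $U=U(F,\theta)$.  A state $(E,\eta,W)$
\emph{occurs} in $U$ in either of two cases:
\begin{itemize}
\item $(E,\eta)=(F,\theta)$;
\item there is a null $y$, called the \emph{pivot}, such that
  $y \in W \subseteq E \subseteq B(y)$, $\eta$ is a label of $E$, and either
  $W \neq E$ or $E=B(y)$.
\end{itemize}
The next lemma compares $U$ with the closed model of a state that occurs in
it.

\begin{lemma}\label{lem:transfer}
  Let $s=(E,\eta,W)$ occur in $U$, and let ``remote'' refer to $(E,W)$.
  \begin{enumerate}
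  \item[(a)] Every $q \in \Rem(s)$ is the label of a remote face of $U$.
  \item[(b)] A remote face of $U$ has a last element $y'$, which is a null
    that follows all elements of $E$ and satisfies $B(y') \cap E=W$.
  \item[(c)] If $C$ is a branch with $\partial C=W$, then every face
    $Y \supseteq W$ that meets $C$ is remote, and its label is in $\Rem(s)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  If $(E,\eta)=(F,\theta)$, the claims follow from the definitions and (R1).
  So let $y$ be the pivot, and put $V=U(E,\eta)$.  By (O3) and (R1) we have
  $U_y \fin{E} V \fin{E} U$.

  (a) Let $L \subseteq U_y$ be the set of atoms of $U$ that contain $W$.
  Obtain $N$ from the forest $\chase(L)$ by deleting, with its subtree, every
  node of depth one that contains $W$.  The TGD application that produced such
  a node is satisfied in $U$ by an atom containing $W$, hence in $L$.  So
  $N \models \Sigma$, and the atoms of $N$ containing $W$ are exactly those of
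  $L$.  Since $\eta$ holds in $L$ and $L \fin{E} V$, we get $N \feq{E} V$.  By
  Lemma~\ref{lem:closed}(a), $N$ has a remote face with label $q$.  Its label
  and its remoteness depend only on the atoms containing $W$, so they are the
  same in $U$.

  (b) A remote face $Y$ contains $y$.  Suppose that $y$ is its last element,
  so that $Y \cup E \subseteq B(y)$.  If $W \neq E$, this contradicts
  remoteness.  If $W=E=B(y)$, it contradicts $Y \supsetneq W$.  Hence
  $y' \succ y$.  Since $B(y')$ is a face that includes $Y$, remoteness gives
  $B(y') \cap E=W$.

  (c) All elements of $C$ follow $y$.  So the elements of $E \setminus W$ are
  neither in $C$ nor adjacent to it, and $Y$ is remote.  Take $P \subseteq U$
  as in Lemma~\ref{lem:closed}(a) for $S=Y \cup E$, containing a match of the
  label of $Y$.  Let $f$ map the atoms of $P$ that meet $C$ to $V$, over $E$.
  We claim that $f(Y)$ is a remote face of $V$ with the same label as $Y$.

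  Otherwise $f$ is not injective on $S$, or some pattern $p$ over a subset of
  $S$ fails in $U$ while $f(p)$ holds in $V$.  Let $g$ map a finite part of
  $V$ to $U$ over $E$, where this part contains the image of $f$ and, in the
  second case, a match of $f(p)$.  Define $h$ as $gf$ on $C$ and as the
  identity elsewhere.  Since $gf$ fixes $\partial C$, the map $h$ is a
  homomorphism over $F$ from $P$ to $U$.  It is not exact on $S$, a
  contradiction. \qed
\end{proof}

We can now move through $U$ while remembering only one state.  Fix a set $Z$.
A \emph{$Z$-derivation} is a sequence of states $s_i=(E_i,\eta_i,W_i)$, for
$0 \le i \le n$, with $Z \subsetneq W_0$, together with patterns $q_i$ and a
final set $W_{n+1}$, such that:
\begin{itemize}
\item $q_i \in \Rem(s_i)$ is a pattern over a set $Y_i$, where the values in
  $Y_i \setminus W_i$ are named outside $E_0 \cup E_i$;
\item $Z \cup (Y_i \setminus W_i) \subseteq W_{i+1} \subseteq Y_i$;
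\item if $i<n$, then $W_{i+1} \neq Y_i$ and $s_{i+1}=(Y_i,q_i,W_{i+1})$.
\end{itemize}
The derivation \emph{yields} $q_n/W_{n+1}$.  All its states have level greater
than $|Z|$.

\begin{lemma}\label{lem:explore}
  Let $Z \subseteq F$.  Suppose that $x \in F \setminus Z$ and
  $(E,\eta)=(F,\theta)$, or that $x$ is a null with $Z \subseteq B(x)$ and
  $(E,\eta)=(B(x),g_x)$.  Let $K$ be the union of the components of $U-E$
  adjacent to $x$.  Up to renaming of values outside $E$, the labels of the
  faces that include $Z$ and meet $K$ are exactly the patterns yielded by
  $Z$-derivations from states $(E,\eta,W_0)$ with
  $Z \cup \{x\} \subseteq W_0$.  Among these faces, those remote for $(E,Z)$
  correspond to the derivations with $W_n \cap E=Z$.
\end{lemma}

\begin{proof}
  \textit{From derivations to faces.}  The state $s_0$ occurs in $U$.  If
  $s_i$ occurs, then by Lemma~\ref{lem:transfer}(a) we may take $Y_i$ to be a
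  face of $U$, remote for $(E_i,W_i)$, with label $q_i$.  By
  Lemma~\ref{lem:transfer}(b), its last element $y_i$ lies in
  $Y_i \setminus W_i \subseteq W_{i+1}$.  So, if $i<n$, the state $s_{i+1}$
  occurs with pivot $y_i$.  The values $x \prec y_0 \prec \dots \prec y_n$
  form a path, and $y_0$ follows all of $E$.  Hence $y_n \in K$.  By (R1), the
  face $W_{n+1}$ has label $q_n/W_{n+1}$.

  Moreover, we have
  \begin{equation}\label{eq:track}
    B(y_i) \cap E=W_i \cap E \qquad (0 \le i \le n).
  \end{equation}
  For $i=0$ this is Lemma~\ref{lem:transfer}(b).  For the induction step, (O2)
  gives $B(y_{i+1}) \cap E \subseteq B(y_i) \cap E \subseteq Y_i$, and
  Lemma~\ref{lem:transfer}(b) gives $B(y_{i+1}) \cap Y_i=W_{i+1}$.
  By~\eqref{eq:track}, the values chosen for $Y_i \setminus W_i$ do lie outside
  $E$, and $W_{n+1}$ is remote for $(E,Z)$ iff $W_n \cap E=Z$.

  \textit{From faces to derivations.}  Let $Y \supseteq Z$ be a face that
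  meets $K$, and let $y$ be its last element.  We construct branches
  $C_0 \supseteq C_1 \supseteq \cdots$ containing $y$, and states $s_i$ that
  occur in $U$ with $W_i=\partial C_i$.  Note that $Z \subseteq \partial C_i$,
  as the elements of $Z$ are adjacent to $y$.  Let $C_0$ be the component of
  $y$ in $U-E$, which is a branch (by (R4), if $x$ is a null), and let
  $s_0=(E,\eta,\partial C_0)$.

  Given $C_i$, put $L_i=\{c \in C_i \mid W_i \subseteq B(c)\}$.  This set is
  nonempty by (R3), and closed under predecessors within $C_i$ by (O2).  If
  $y \in L_i$, we stop with $n=i$, $Y_n=Y \cup W_n \subseteq B(y)$ and
  $W_{n+1}=Y$.

  Otherwise let $C_{i+1}$ be the component of $y$ in $C_i \setminus L_i$.  Its
  boundary $W_{i+1}$ is included in $W_i \cup L_i$, and meets $L_i$ because
  $C_i$ is connected.  To see that $C_{i+1}$ is a branch, let $u \in L_i$ be
  adjacent to $c \in C_{i+1}$, and let $c' \in C_{i+1}$.  No element of
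  $C_{i+1}$ precedes $u$, so $u \prec c$.  By (R2), $c$ and $c'$ have a lower
  bound $m \in C_{i+1}$.  By (O1), $u$ and $m$ are comparable, so
  $u \prec m \preceq c'$.

  By (R3), $W_{i+1}$ is a face, and it does not include $W_i$, since $C_{i+1}$
  is disjoint from $L_i$.  Its last element $y_i$ lies in $L_i$.  Hence
  $Y_i=W_i \cup W_{i+1} \subseteq B(y_i)$ is a face, and $W_{i+1} \neq Y_i$.

  In both cases, Lemma~\ref{lem:transfer}(c) shows that $Y_i$ is remote for
  $(E_i,W_i)$ and that its label $q_i$ is in $\Rem(s_i)$.  In the second case
  $s_{i+1}=(Y_i,q_i,W_{i+1})$ occurs with pivot $y_i$.  If the construction
  stops, we have a derivation that yields the label of $Y$,
  and~\eqref{eq:track} applies to it as before.

  Suppose that it never stops.  A value in $W_j \setminus W_{j+1}$ is in no
  later boundary.  So a value that lies in infinitely many $W_j$ lies in all
  but finitely many.  There are at most $w$ such values, and some $W_i$
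  contains them all.  A finite path in $C_i$ from $y$ to $L_i$ leaves every
  $C_j$ with $j>i$, and hence meets every such $W_j$.  One of its vertices
  therefore lies in infinitely many $W_j$, and so in $W_i$.  This contradicts
  $W_i \cap C_i=\emptyset$. \qed
\end{proof}

\subsection{A polynomial-space test for equivalence}

We now compute $\Rem(F,\theta,Z)$ from states of higher level.
Lemma~\ref{lem:explore} handles the components of $U-F$ whose boundary
strictly includes $Z$; we call them \emph{anchored}.  The difficulty lies in
the components with boundary exactly $Z$.  As in Example~\ref{ex:line}, they
may have no first element from which to start.  We deal with them by asking
whether a given label can be \emph{avoided}.

Fix a state $(F,\theta,Z)$, let $U=U(F,\theta)$, and fix a pattern $\tau$ over
a proper superset of $Z$.  Labels, and the seeds defined below, are compared
up to renamings that fix $Z$.  A \emph{$\tau$-face} is a face that includes
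$Z$ and has label $\tau$.  A \emph{need} is a pattern over $Z$ entailed by
$\theta$.  It is \emph{met} if it has a match in $U$ that lies within $F$ or
meets an anchored component.

\begin{definition}
  A \emph{seed} is a triple $b=(B,g,x)$, where $Z \subseteq B$,
  $x \in B \setminus Z$, and $g$ is a pattern over $B$ such that $\theta$
  entails $g/Z$.  Let $U_b=U(B,g)$, and let $K_b$ be the union of the
  components of $U_b-B$ adjacent to $x$.
  \begin{itemize}
  \item $b$ is \emph{initial} if $B=Z \cup \{x\}$.
  \item $b$ is \emph{good} for a need $\varphi$ if, in $U_b$, the set
    $K_b \cup \{x\}$ meets some match of $\varphi$ and meets no $\tau$-face.
  \item $b \rightsquigarrow (B',g',x')$ if some face of $U_b$ that meets $K_b$
    and is remote for $(B,Z)$ has label $g'$.
  \end{itemize}
\end{definition}

\begin{lemma}\label{lem:rec}
  We have $\tau \notin \Rem(F,\theta,Z)$ iff
  \begin{enumerate}
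  \item[(i)] no $\tau$-face of $U$ that is remote for $(F,Z)$ meets an
    anchored component, and
  \item[(ii)] for every unmet need $\varphi$, the seeds that are good for
    $\varphi$ include an initial seed or a $\rightsquigarrow$-cycle.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \textit{(Only if).}  Condition (i) is immediate.  For (ii), a match of an
  unmet need $\varphi$ meets a component $C$ of $U-F$ with $\partial C=Z$.
  All faces that include $Z$ and meet $C$ are remote for $(F,Z)$, so none is a
  $\tau$-face.

  Let $y_0$ be the last value of the match, and let $y_{i+1}$ be the first
  null in $B(y_i)$.  All $y_i$ lie in $C$, and $B(y_i) \cap F=Z$ by (O2).  So
  $b_i=(B(y_i),g_{y_i},y_i)$ is a seed.  Let $H_i \subseteq C$ consist of
  $y_i$ and the components of $U-B(y_i)$ adjacent to it.  By (R4), $H_i$ is
  connected with least element $y_i$.  It follows that
  $y_0 \in H_0 \subseteq H_1 \subseteq \cdots$.

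  Apply Lemma~\ref{lem:explore} to $U$ and to $U_{b_i}$; the derivations are
  the same.  Hence the faces including $Z$ that meet $H_i$ in $U$ have the
  same labels as those that meet $K_{b_i} \cup \{y_i\}$ in $U_{b_i}$.  (The
  faces not covered by the lemma are the sets $Y$ with
  $y_i \in Y \subseteq B(y_i)$, which have label $g_{y_i}/Y$ on both sides.)
  These labels also determine whether a match of $\varphi$ meets the set,
  since the values of a match form a face whose label entails the match.  So
  every $b_i$ is good for $\varphi$.

  If $y_{i+1}=y_i$ for some $i$, then $b_i$ is initial.  Otherwise, for every
  $i$, the elements of $B(y_{i+2}) \setminus Z$ are nulls that precede
  $y_{i+1}$, and so are not adjacent to $y_i$.  Thus $B(y_i)$ is remote for
  $(B(y_{i+2}),Z)$, and Lemma~\ref{lem:explore} gives
  $b_{i+2} \rightsquigarrow b_i$.  There are finitely many seeds, so we obtain
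  a cycle.

  \textit{(If).}  We first prove the following claim.
  \begin{quote}
    For every unmet need $\varphi$ and every $r$, there are a model
    $G \fin{Z} U$ of $\Sigma$ and a match of $\varphi$ in $G$ such that no
    $\tau$-face of $G$ contains a value within distance $r$ of the match in
    $G-Z$.
  \end{quote}
  If $b$ is good and initial, take $G=U_b$; here $K_b \cup \{x\}$ is a whole
  component of $G-Z$.  Otherwise take a walk
  $b_0 \rightsquigarrow \cdots \rightsquigarrow b_m$ of good seeds
  $b_i=(B_i,g_i,x_i)$, with $m=r+2$.  Use a fresh copy of each $U_{b_i}$, and
  write $K_i$ for $K_{b_i}$.  For $i \ge 1$, identify $B_i$ with a face that
  witnesses $b_{i-1} \rightsquigarrow b_i$, so that
  $B_i \setminus Z \subseteq K_{i-1}$.  Let $G_0=U_{b_0}$, obtain $G_i$ from
  $G_{i-1}$ by adding the atoms of $U_{b_i}$ that meet $K_i$, and put $G=G_m$.

  By induction, $G_i \models \Sigma$.  Indeed, consider a TGD applied to a new
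  atom.  If its frontier image meets $K_i$, its witness in $U_{b_i}$ has been
  added.  If not, its head is entailed by $g_i$, which holds in $G_{i-1}$.
  Also $U_{b_i} \fin{B_i} G_{i-1}$, whence $G_i \fin{\val(G_{i-1})} G_{i-1}$.
  This has two consequences.  First, $G \fin{Z} G_0 \fin{Z} U$.  Second, later
  stages do not change which patterns hold over earlier values.  So a face
  that meets $K_i$ and no later $K_j$ has the same label in $G$ as in
  $U_{b_i}$, and no $\tau$-face meets any $K_i$.

  Some match of $\varphi$ in $U_{b_m}$ meets $K_m \cup \{x_m\}$.  It belongs
  to $G$, since it either meets $K_m$ or is entailed by $g_m$.  Its values
  outside $Z$ lie in $K_{m-1} \cup K_m$.  For $i \ge 1$, the neighbours of
  $K_i$ in $G-Z$ lie in sets $K_j$ with $j \ge i-1$.  This proves the claim.

  Now suppose that $U$ has a $\tau$-face $Y$ that is remote for $(F,Z)$.  Take
  $P$ as in Lemma~\ref{lem:closed}(a) for $Y \cup F$, and a homomorphism $e$
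  over $F$ from $P$ to $A=\chase(\theta)$.  Let $r$ be the depth of a node of
  $A$ that contains $e(Y)$.  Let $N$ be the union of $U$ and of one instance
  $G$ from the claim for each unmet need, where these instances share only the
  values in $Z$.  Then $N \models \Sigma$ and $N \fin{\val(U)} U$.  Designate
  a match in $N$ for every need: one that witnesses that the need is met, or
  the one given by the claim.

  We define $f:A \ra N$ over $F$ from the roots downwards.  Read a node as a
  pattern $p$ over the set $X$ of values that it shares with its parent, or
  with $F$ if it is a root.  Then $f(p)$ holds in $N$.  If $f(X)=Z$, then
  $f(p)$ is a need, and we use its designated match.  Otherwise we use any
  match.  A node of depth $d$ that contains $Z$ is mapped to
  \begin{enumerate}
  \item[(1)] an atom of $U$ that lies within $F$ or meets an anchored
    component, or
  \item[(2)] an atom of some $G$ whose values outside $Z$ are within distance
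    $d$ of the designated match in $G-Z$.
  \end{enumerate}
  This follows by induction on $d$.  We have $Z \subseteq X$, and the case
  $f(X)=Z$ is clear.  Otherwise $f(X)$ contains a value $v \notin Z$.  If $v$
  is in $F$ or in an anchored component, every atom containing
  $Z \cup \{v\}$ is of kind~(1).  If $v$ is in some $G$, the distance grows by
  at most one.

  By exactness, $f(e(Y))$ is a $\tau$-face of $N$ that is remote for $(F,Z)$.
  In particular it has a value outside $F$.  It lies in an atom of kind (1),
  contradicting (i), or of kind (2) with $d=r$, contradicting the claim. \qed
\end{proof}

\begin{example}
  In Example~\ref{ex:line}, let $Z=\{c\}$, and let $\tau=\pred{next}(c,v,z)$
  over $\{c,v\}$.  This is the label of a version $v$ with no predecessor.
  The only need is unmet.  No initial seed is good, since its closed model is
  a history with a first version.  However,
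  $b=(\{c,u,x\},\pred{next}(c,u,x),x)$ is good, and $b \rightsquigarrow b$.
  Hence $\tau \notin \Rem(F,\theta,Z)$.
\end{example}

\begin{lemma}\label{lem:check}
  Given $\Sigma$, a base $(F,\theta)$ and a single-head LAV TGD $\sigma$,
  whether $U(F,\theta) \models \sigma$ is decidable in polynomial space, and
  in polynomial time for bounded arity.
\end{lemma}

\begin{proof}
  Entailment of a pattern is a reachability problem: we follow one path of the
  chase, storing one atom and reusing $2w$ names for nulls.

  Consider the question whether $\tau \in \Rem(s)$, for a state $s$ of level
  $k$.  If $k \ge w$, the answer is no.  Otherwise we use
  Lemma~\ref{lem:rec}.  By Lemma~\ref{lem:explore}, condition (i), whether a
  need is met, whether a seed is good, and the relation $\rightsquigarrow$ all
  reduce to entailment tests and to the existence of derivations with a given
  yield.  Finding a derivation is a reachability problem on states of
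  polynomial size, and its edges are given by $\Rem$ at levels greater than
  $k$.  Finding a cycle of good seeds is one more reachability problem.  By
  Savitch's theorem, level $k$ is decided in polynomial space with an oracle
  for the higher levels.  Every state in the recursion has either the original
  base or a base consisting of one pattern, so the queries do not grow.  The
  depth of the recursion is at most $w$, and the total space is polynomial.
  For bounded $w$ there are polynomially many patterns, seeds and states of
  level less than $w$, up to renaming.  We then tabulate $\Rem$ by decreasing
  level in polynomial time.

  Finally, $U=U(F,\theta)$ violates $\sigma$ iff the frontier of $\sigma$ can
  be mapped onto a set $X$ so that the body, read as a pattern over $X$, holds
  and the head does not.  For $X \subseteq F$ this is decided by entailment
  from $\theta$.  For any other face it is decided by entailment from its
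  label.  These labels are exactly the patterns $q/X$, where $W \subseteq F$,
  $q \in \Rem(F,\theta,W)$ is over $Y$, and
  $Y \setminus W \subseteq X \subseteq Y$.  Indeed, these are labels by (R1).
  Conversely, if $X$ has last element $y$, take $W=B(y) \cap F$ and
  $Y=X \cup W$. \qed
\end{proof}

The instance $M(D)$ need not be a base, since a source-to-target TGD may put
one null into several atoms.  For a finite instance $\theta$ and a set $K$,
let $\theta_K$ be obtained by renaming the values outside $K$ apart in
different atoms.  Then $(K,\theta_K)$ is a base.  Let $\Sigma'$ be a second
set of single-head LAV TGDs, and let $\theta'$ be finite.  We say that
$(\Sigma,\theta)$ \emph{absorbs} $(\Sigma',\theta')$ over $F$ if, for some $K$
with $F \subseteq K \subseteq F \cup \val(\theta)$,
\[
  \theta' \fin{F} \chase_\Sigma(\theta_K)
  \qquad\text{and}\qquad
  U(K,\theta_K) \models \Sigma',
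\]
where the closed model is taken with respect to $\Sigma$.

\begin{lemma}\label{lem:absorb}
  We have $\chase_\Sigma(\theta) \feq{F} \chase_{\Sigma'}(\theta')$ iff
  $(\Sigma,\theta)$ and $(\Sigma',\theta')$ absorb each other over $F$.  If
  $(F,\theta)$ and $(F,\theta')$ are bases, it suffices to consider $K=F$.
\end{lemma}

\begin{proof}
  Let $A$ and $A'$ be the two chases.

  \textit{(If).}  Absorption gives
  $A' \fin{F} U(K,\theta_K) \fin{F} \chase(\theta_K) \fin{F} A$, and the other
  direction is symmetric.

  \textit{(Only if).}  Let $U=U(F,\theta)$.  Since $A' \feq{F} U$, we have
  $\theta' \fin{F} U$, and $U \models \Sigma'$ by Lemma~\ref{lem:closed}(b).
  If $(F,\theta)$ is a base, this is absorption with $K=F$.

  In general, take homomorphisms $h_n$ from finite parts of $U$ to $A$ as in
  the proof of Lemma~\ref{lem:order}.  Pass to a subsequence along which each
  $h_n(u)$ is either eventually a fixed value of $\theta$ or eventually
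  outside $\val(\theta)$.  Identify each value of the first kind with its
  limit, which is possible by injectivity.  Let $K$ consist of these limits
  and $F$.

  A finite part of $U$ is eventually mapped, over $K$, to atoms of $A$ that
  avoid $\val(\theta) \setminus K$.  The forests $A$ and $\chase(\theta_K)$
  differ only in the names of the avoided values, so
  $U \fin{K} \chase(\theta_K)$.  Conversely, each pattern of $\theta_K$ holds
  in $A$, hence in $U$ by exactness on $K$.  Therefore
  $U \feq{K} \chase(\theta_K)$.  This gives
  $\theta' \fin{F} \chase(\theta_K)$ and, by Lemma~\ref{lem:closed}(b),
  $U(K,\theta_K) \models \Sigma'$.  The other absorption is symmetric. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{the:main}
  Equivalence of single-head LAV mappings is \PSPACE-complete.  For every
  fixed bound $w \ge 2$ on the arity it is \NP-complete.  If the arity is
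  bounded and the source-to-target TGDs are also single-head, it is decidable
  in polynomial time.
\end{theorem}

\begin{proof}
  By Lemmas~\ref{lem:dummy} and~\ref{lem:absorb}, $M \equiv M'$ iff, for every
  dummy instance $D$, the pairs $(\Sigma_t,M(D))$ and $(\Sigma'_t,M'(D))$
  absorb each other over $\val(D)$.  These pairs have polynomial size.  We
  enumerate $D$ and $K$.  The first condition of absorption is query
  answering, and the second is decided by Lemma~\ref{lem:check}.  This takes
  polynomial space.

  For bounded arity there are polynomially many dummy instances, and for each
  we guess the two sets $K$ and the certificates for query answering.  If
  moreover the source-to-target TGDs are single-head, then $M(D)$ and $M'(D)$
  are bases over $\val(D)$.  No $K$ has to be guessed, and the first condition
  is entailment of patterns.

  Implication of inclusion dependencies is \PSPACE-complete~\cite{CFP84}.
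  Given inclusion dependencies $\Sigma$ and $\sigma$, with $r(\bar x)$ the
  body of $\sigma$, take the source-to-target TGD
  $\pred{src}(\bar x) \ra r(\bar x)$.  The mappings with target TGDs $\Sigma$
  and $\Sigma \cup \{\sigma\}$ are equivalent iff $\Sigma \models \sigma$.
  For \NP-hardness no target TGDs are needed.  Let one mapping create a
  triangle of nulls, and the other a triangle together with a given graph.
  They are equivalent iff the graph is 3-colourable. \qed
\end{proof}

Enumerating candidates by size gives a way to minimise mappings, a task
proposed in~\cite{CaTo13}, when the cost of a mapping is its length.

\begin{corollary}
  Given a single-head LAV mapping, a shortest equivalent single-head LAV
  mapping can be computed in polynomial space.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

\subsection{Containment}

If only $M \subseteq M'$ is required, the closed model for $M'$ need not
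satisfy the target TGDs of $M$.  Some parts of it can accommodate the chase of
$M$ and others cannot, and telling them apart is a game on a pushdown graph.
The following reduction is in the spirit of the lower bounds for simulation
between finite-state and pushdown processes~\cite{KuMa10}.

\begin{theorem}\label{the:cont}
  Containment of single-head LAV mappings is \TWOEXP-hard.  Hence it has no
  polynomial-time reduction to equivalence of such mappings.
\end{theorem}

\begin{proof}
  Every language in \TWOEXP{} is accepted by an alternating pushdown automaton
  with an auxiliary work tape of polynomial length~\cite{LLS84}.  For a given
  input, a configuration consists of a stack and a string of polynomially many
  bits, which encodes the control state, the head positions and the work tape.
  There are polynomially many moves.  Each tests some bits and the top symbol,
  overwrites some bits, and pushes a symbol, pops one, or leaves the stack
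  unchanged.  The bottom symbol $\bot$ is never pushed or popped.  We may
  assume that exactly two moves apply to each existential configuration, and
  that the machine accepts in universal configurations with no move.

  Colour the two existential moves $1$ and $2$, and give both colours to
  universal moves.  Let $T_k$ be the complete binary tree of depth $k$ in
  which each inner node has one outgoing edge of each colour.  By induction on
  $k$, $T_k$ maps to the coloured configuration graph with its root at a given
  configuration iff this configuration has no accepting computation tree of
  depth less than $k$.  So the input is rejected iff every $T_k$ maps at the
  initial configuration.

  Below, $\mathsf0$ and $\mathsf1$ are variables, and $\bar c_0$ is the
  initial bit string written with them.  The mapping $M$ has, for
  $i,j \in \{1,2\}$, the TGDs
  \begin{align*}
    \pred{src}(\mathsf0,\mathsf1) &\ra \exists y\,\pred{start}(\bar c_0,y),\\
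    \pred{start}(\bar c,y) &\ra \exists \bar c',y'\, e_i(\bar c,y,\bar c',y'),\\
    e_j(\bar c,y,\bar c',y') &\ra \exists \bar c'',y''\,
      e_i(\bar c',y',\bar c'',y'').
  \end{align*}
  The mapping $M'$ uses atoms
  $t_{\beta\gamma}(\mathsf0,\mathsf1,\bar c,x,y)$, whose first two arguments
  we omit.  Here $y$ is a stack with top symbol $\gamma$, and popping it gives
  the stack $x$ with top symbol $\beta$.  For all bit positions $j$, all
  $b \in \{\mathsf0,\mathsf1\}$ and all stack symbols $\beta,\gamma$ and
  $\delta \ne \bot$, it has
  \begin{align*}
    \pred{src}(\mathsf0,\mathsf1) &\ra \exists x,y\,
      \pred{start}(\bar c_0,y) \wedge t_{\bot\bot}(\bar c_0,x,y),\\
    t_{\beta\gamma}(\bar c,x,y) &\ra t_{\beta\gamma}(\bar c[j:=b],x,y),\\
    t_{\beta\gamma}(\bar c,x,y) &\ra \exists z\, t_{\gamma\delta}(\bar c,y,z).
  \end{align*}
  Consider a move of colour $i$ that reads $\gamma$.  Let $\bar a$ have
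  $\mathsf0$ or $\mathsf1$ in the tested positions and distinct variables
  elsewhere, and let $\bar a'$ be the result of overwriting.  According to the
  kind of move, $M'$ has, for all $\beta$,
  \begin{align*}
    t_{\beta\gamma}(\bar a,x,y) &\ra e_i(\bar a,y,\bar a',y)
      &&\text{(stack unchanged)},\\
    t_{\beta\gamma}(\bar a,x,y) &\ra e_i(\bar a,y,\bar a',x) &&\text{(pop)},\\
    t_{\gamma\delta}(\bar a,x,y) &\ra e_i(\bar a,x,\bar a',y)
      &&\text{(push $\delta$)}.
  \end{align*}

  On the dummy instance with two distinct constants, the chase of $M$ is the
  infinite coloured binary tree, with disjoint tuples as nodes.  In the chase
  of $M'$, each tuple reachable from the $\pred{start}$ tuple represents a
  configuration, and its $e_i$-successors represent exactly the successors of
  colour $i$.  So the condition of Lemma~\ref{lem:dummy} holds for this
  instance iff the input is rejected.  If it holds, it also holds for the
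  dummy instance with equal constants: no body in $M$ repeats a variable, so
  the chase of $M$ changes only by identifying the two constants.  Thus
  $M \subseteq M'$ iff the input is rejected.

  The last statement follows from Theorem~\ref{the:main} and the time
  hierarchy theorem. \qed
\end{proof}

\subsection{Target TGDs with several head atoms}

In Section~\ref{sec:equiv}, one pattern summarised everything that mattered
about the surroundings of a face.  A head with several atoms can have an
alternative match, in the sense of~\cite{Kroe20}, that inspects any of
exponentially many earlier chase steps.

\begin{theorem}\label{the:multi}
  Equivalence of LAV mappings is \EXPSPACE-hard.
\end{theorem}

\begin{proof}
  The following problem is \EXPSPACE-complete~\cite{Boas97}.  We are given a
  set of tiles, horizontal and vertical compatibility relations $H$ and $V$,
  tiles $d_0$ and $d_f$, and $n \ge 1$ in unary.  We ask whether some grid
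  with $2^n$ columns has a tiling with $d_0$ in its first cell and $d_f$ in
  its last.

  The chase lists cells row by row, using atoms
  $\pred{cell}_d(\mathsf0,\mathsf1,\star,\bar a,\bar p,y)$.  Again
  $\mathsf0,\mathsf1,\star$ are variables, which we omit from these atoms; we
  use the same symbols for the nulls that instantiate them.  The cell is $y$,
  its tile is $d$, and its column is $\bar a=a_{n-1}\dots a_0$ in binary.  The
  values $\bar p=p_0,\dots,p_n$ point to earlier cells.  Let
  $\pred{err}_d(\bar a,y,z)$ abbreviate
  \[
    \exists v_0,\dots,v_n\ \pred{up}(y,v_n,z) \wedge
    \bigwedge_{j<n} \pred{ptr}_j(v_{j+1},a_j,v_j,z) \wedge \pred{bad}_d(v_0,z).
  \]

  The only source-to-target TGD of $M$ has body $\pred{src}(x)$.  It creates
  nulls $\mathsf0,\mathsf1,\star,y_0$, the atoms
  $\pred{init}(\mathsf0,\mathsf1,\star,y_0)$,
  $\pred{cell}_{d_0}(\bar{\mathsf0},\bar{\mathsf0},y_0)$, $\pred{end}(\star)$,
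  $\pred{ok}(\star)$ and $\pred{up}(\star,\star,\star)$, and all atoms
  $\pred{ptr}_j(\star,\mathsf0,\star,\star)$,
  $\pred{ptr}_j(\star,\mathsf1,\star,\star)$ and $\pred{bad}_d(\star,\star)$.
  Target TGDs derive from $\pred{cell}_d(\bar a,\bar p,y)$ the atoms
  \[
    \pred{up}(y,p_n,\star),\quad \pred{ptr}_j(y,\mathsf0,p_j,\star),\quad
    \pred{ptr}_j(y,\mathsf1,y,\star),\quad \pred{bad}_{d'}(y,\star)
  \]
  for all $j<n$ and all $d'$ with $(d,d') \notin V$.  Finally, $M$ has the
  pair of target TGDs
  \begin{align*}
    \pred{cell}_d(\bar a,\bar p,y) &\ra \alpha(\star), &
    \pred{cell}_d(\bar a,\bar p,y) &\ra
      \exists z\, \alpha(z) \wedge \pred{err}_d(\bar a,y,z)
  \end{align*}
  in each of the following cases:
  \begin{itemize}
  \item $j<n$, $(d,d') \in H$, $\bar a=\bar u\,\mathsf0\,\mathsf1^j$ for
    distinct variables $\bar u$, and
    $\alpha(z)=\pred{cell}_{d'}(\bar u\,\mathsf1\,\mathsf0^j,\bar p[j:=y],z)$;
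  \item $\bar a=\mathsf1^n$ and
    $\alpha(z)=\pred{cell}_{d'}(\mathsf0^n,\bar p[n:=y],z)$, for any $d,d'$;
  \item $\bar a=\mathsf1^n$, $d=d_f$ and $\alpha(z)=\pred{end}(z)$.
  \end{itemize}
  Let $M'$ add the TGD $\pred{end}(y) \ra \pred{ok}(y)$.  Clearly
  $M \subseteq M'$.  We show that $M' \subseteq M$ iff there is no tiling.

  Let $A$ be the chase of the dummy instance under $M$.  Call a cell atom
  \emph{pure} if it is obtained from the first one by existential TGDs only.
  It spells a horizontally correct sequence of tiles, and it is the only cell
  atom with its last argument $y$.  For $j<n$, its pointer $p_j$ is the latest
  earlier cell whose column ends in $01^j$, and $p_n$ is the last cell of the
  previous row.  A pointer is $\mathsf0$ if there is no such cell.

  For a pure atom in the first row, $\pred{err}_d(\bar a,y,\star)$ has no
  match.  In later rows, by downward induction on $j$, a match must send $v_j$
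  to the cell of the previous row in column $a_{n-1}\dots a_j1^j$.  So
  $\pred{err}_d(\bar a,y,\star)$ holds iff the tile of $y$ conflicts with the
  tile in the same column of the previous row.

  Suppose that there is no tiling.  Build $N \subseteq A$ by applying the
  existential target TGDs only to pure atoms without a conflict, and all other
  TGDs everywhere.  Every cell atom of $N$ is pure or has last argument
  $\star$, so the omitted applications are satisfied with $z=\star$.  An atom
  $\pred{end}(z) \in N$ with $z \neq \star$ would describe a tiling.  Hence
  $N$ satisfies the TGDs of $M'$, and $M' \subseteq M$.

  Suppose that there is a tiling.  Let $y_0,\dots,y_m$ be the nulls that spell
  it in the chase of $M'$, where $y_m$ is the argument of the final
  $\pred{end}$ atom.  Let $Q$ consist of the source-to-target atoms, the heads
  that create $y_1,\dots,y_m$, and $\pred{ok}(y_m)$.  Assume that $h:Q \ra A$
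  is a homomorphism.  The $\pred{init}$ atom forces $h$ to fix
  $\mathsf0,\mathsf1,\star$ and $y_0$.  Suppose that $h(y_t)$, with $t<m$, is
  the cell of a pure atom spelling the first $t+1$ tiles.  It has no conflict,
  so $h(y_{t+1}) \neq \star$.  The $\pred{up}$ atom with first argument
  $h(y_t)$ and last argument $h(y_{t+1})$ then shows that $h(y_{t+1})$ was
  created from this pure atom.  The predicate of $\alpha(y_{t+1})$ fixes the
  next tile, if there is one.  By induction $h(y_m) \neq \star$, whereas
  $\pred{ok}$ holds in $A$ only of $\star$.  Hence $M' \not\subseteq M$. \qed
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

For LAV mappings with single-head target TGDs, deciding whether two mappings
agree on all conjunctive queries has the same complexity as answering one such
query, even when the chase is infinite.  Deciding a single containment is
provably harder.  The reason is that equivalent mappings share a closed model,
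which must satisfy the dependencies of both.  This is a local condition, and
the labels needed to check it can be computed by nested reachability tests.

Our results leave the following questions.
\begin{enumerate}
\item[(1)] For target TGDs with several head atoms we have proved only a lower
  bound.  Is equivalence of arbitrary LAV mappings in \EXPSPACE?
\item[(2)] Does the \PSPACE{} bound survive joins in the bodies of the
  source-to-target TGDs?  The instances to be absorbed can then have
  exponential size.
\item[(3)] Which classes of target key constraints can be added without
  increasing the complexity of equivalence?
\end{enumerate}

\end{document}
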